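\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\qed}{\hfill$\square$}
\begin{document}

\title{A Complexity Dichotomy for Graph-regularized Learning in Cube Complexes and its Application in Tree-valued Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many estimators assign an unknown label to every vertex of a graph and penalize the distances between neighboring labels. We determine the complexity of computing them when the labels lie in a cube complex with its Euclidean path metric. If the complex is CAT(0), then any convex nondecreasing function of the distances among $n$ unknown labels and the data can be minimized to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The complex may have exponentially many cells. On every other finite connected cube complex, total variation and Laplacian regularization are NP-hard to approximate within some constant factor. The algorithm uses a proximal Lagrangian to reduce the problem to weighted least squares, which becomes submodular after the complex is embedded in a lattice. As an application, we obtain polynomial-time algorithms for total variation regression, label propagation, convex clustering and Lipschitz regression with phylogenetic trees as responses.
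\end{abstract}

\section{Introduction}
A common way to learn from few or noisy labels is to require that similar inputs receive similar labels. Label propagation \cite{zhu}, Lipschitz learning \cite{kyng}, convex clustering \cite{hocking} and total variation regression \cite{lin} are all of this kind. Their definitions use only distances, so they make sense when the labels are not vectors. An important example is the Billera--Holmes--Vogtmann (BHV) space of phylogenetic trees \cite{bhv}. It is a cube complex of global nonpositive curvature, or CAT(0) cube complex.

With vector labels these estimators are ordinary convex programs. In a cube complex, each unknown label must also choose a cell, which in tree space means a tree topology. The graph couples these choices. Even if the complex has only three maximal cells, $n$ labels have $3^n$ joint choices.

We study the following problem in a cube complex $X$ with path metric $d$:
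\begin{equation}
\min_{x=(x_1,\dots,x_n)\in X^n} F\big(d_1(x),\dots,d_J(x)\big).\label{eq:main}
\end{equation}
Each $d_j(x)$ is either the distance $d(x_u,x_v)$ between two unknowns, or the distance $d(x_u,a)$ from an unknown to a given point $a$, called an anchor. The function $F$ is convex and nondecreasing in each argument. The basic special case is
\begin{equation}
\min_{x\in X^n}\ \sum_{j=1}^J w_j\,d_j(x)^p,\qquad w_j\ge0,\label{eq:p}
\end{equation}
which is total variation regularization for $p=1$ and Laplacian regularization for $p=2$. The question is for which $X$ these problems can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

\subsection{Previous Works}
The general-purpose methods in CAT(0) spaces are splitting proximal algorithms \cite{bacak,ohta}. Weinmann et al.\ applied them to total variation \cite{weinmann}, and Lin and M\"uller analyzed the statistical error of the total variation estimator \cite{lin}. The known rates for these algorithms are sublinear, so their iteration bounds are exponential in the number of digits requested.

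Polynomial algorithms are known for geodesics, which correspond to a path graph with two anchors. Owen and Provan treated tree space \cite{owen}. Hayashi treated all finite CAT(0) cube complexes \cite{hayashi}, in the compact description of Ardila et al.\ \cite{ardila}. For one unknown point, Miller et al.\ \cite{miller} and Goodwin et al.\ \cite{goodwin} optimize one cell at a time, with no polynomial bound on the number of cells visited. Anaya et al.\ pose the polynomial-time computability of the mean tree as an open question \cite{anaya}. For $n$ coupled unknowns we know of no polynomial algorithm, even in the fixed space of trees with five leaves.

When the labels are the vertices of a fixed graph with its shortest path metric, problem (\ref{eq:p}) with $p=1$ is the minimum 0-extension problem. Chepoi solved it on median graphs, the 1-skeletons of CAT(0) cube complexes \cite{chepoi}. Karzanov \cite{karzanov} and Hirai \cite{hirai} established a complete dichotomy. The metric of a median graph is a sum over coordinates, whereas the Euclidean path metric is not, so these algorithms do not apply here. For continuous labels, Cremers and Strekalovskiy showed that total variation minimization on a circle is NP-hard \cite{cremers}.

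\subsection{Our Contributions}
We solve (\ref{eq:main}) in polynomial time on all finite CAT(0) cube complexes, with the complex as part of the input (Theorem 1). We also prove that (\ref{eq:p}) is hard to approximate on each finite connected cube complex that is not CAT(0) (Theorem 2). Nonpositive curvature is therefore the exact boundary of tractability. In tree space, we compute the estimators listed above in time polynomial in the numbers of leaves and of unknown trees (Corollary 2).

Two observations drive the algorithm. First, Lagrangian duality reduces every objective (\ref{eq:main}) to weighted sums of \emph{squared} distances. Second, after the coordinates are doubled, the squared distance is jointly submodular in its two endpoints. The cells of all $n$ unknowns can then be chosen together by submodular minimization.

Several of the tools are known. Wang et al.\ \cite{wang}, following Khuzani and Li \cite{khuzani}, use a Lagrangian with regularized Euclidean multipliers on a nonpositively curved manifold and minimize it by proximal steps, at a sublinear rate. Our saddle function is of this type, with a different regularizer. Doubling variables to obtain a lattice is standard in integer programming \cite{hochbaum}. Partial minimization preserves submodularity \cite{topkis}, a fact that Han and G\'omez use for convex problems with indicator variables \cite{han}. Cutting planes inside a single cell appear in \cite{goodwin}. Hamada and Hirai connect the two subjects in the opposite direction, using CAT(0) optimization to minimize submodular functions \cite{hamada}.

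\section{Notation and Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $(t)_+=\max(t,0)$, and $\vee,\wedge$ for the coordinatewise maximum and minimum. A cube complex is glued from Euclidean unit cubes, any two of which are disjoint or meet in a common face. Its metric is the length of a shortest path. By Gromov's criterion \cite[Ch.~II.5]{bh}, a finite connected cube complex is CAT(0) if and only if it is simply connected and its vertex links are flag. The latter means that edges at a vertex which pairwise span squares jointly span a cube.

A \emph{poset with inconsistent pairs} is a finite poset $(P,\preceq)$ with a symmetric relation $\smile$ between incomparable elements, such that $e\smile f$ and $f\preceq f'$ imply $e\smile f'$. It defines the subcomplex $K$ of $[0,1]^P$ consisting of the points $y$ with
\begin{equation}
\begin{aligned}
y_f=0\ \text{ or }\ y_e=1&\quad\text{whenever } e\prec f,\\
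y_f=0\ \text{ or }\ y_e=0&\quad\text{whenever } e\smile f.
\end{aligned}\label{eq:K}
\end{equation}

\textbf{Fact 1} \cite{ardila}. The complex $K$ is CAT(0), and every finite CAT(0) cube complex arises in this way.

Let $m=|P|\ge1$ and $D=2m$. Any point of $K$ can be moved to $0$ by lowering its coordinates one at a time, from the top of the poset down. Hence $|y-y'|\le d(y,y')\le D$, and a straight segment contained in $K$ is a geodesic. We use the energy form of the distance,
\begin{equation}
d(y,y')^2=\min_\gamma\int_0^1|\dot\gamma(t)|^2\,dt,\label{eq:energy}
\end{equation}
where $\gamma$ ranges over Lipschitz curves in $K$ from $y$ to $y'$.

The product $K^n$ is CAT(0) for the metric $\dd(x,x')^2=\sum_u d(x_u,x'_u)^2$. Geodesics are unique, and each $d_j$ is convex along them \cite[Ch.~II.1--II.2]{bh}. Let $h$ be continuous and geodesically convex, $y\in K^n$ and $\eta>0$. By the CAT(0) inequality, $f=h+\eta\,\dd(\cdot,y)^2$ has a unique minimizer $x^*$, and
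\begin{equation}
f(x)\ge f(x^*)+\eta\,\dd(x,x^*)^2\quad\text{for all }x.\label{eq:growth}
\end{equation}

All inputs are rational and written in binary. We call a function \emph{evaluable} if its value at a rational point can be computed to within $\delta$ in time polynomial in the size of the instance, the size of the point and $\log(1/\delta)$.

\textbf{Fact 2} \cite[Theorem 3.10]{hayashi}. The distance $d$ on $K$ is evaluable, with the poset as part of the input.

\textbf{Fact 3} \cite[Sec.~4.3]{gls}. Let $g$ be an evaluable convex function on an explicitly given rational polytope, with a known Lipschitz bound of polynomial bit length. Then a rational point of the polytope with value at most $\min g+\delta$ can be found in time polynomial in the input size and $\log(1/\delta)$.

Fact 3 is the ellipsoid method with a weak membership oracle, applied to the truncated epigraph of $g$.

\section{The Algorithm}
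\textbf{Assumption 1}. The space $X=K$ is given by a poset with inconsistent pairs, and the anchors are rational. The function $F:[0,D]^J\to\R$ is convex, nondecreasing in each argument, evaluable and $G$-Lipschitz for a given $G\ge1$.

Fix small parameters $\eta,\rho\in(0,1]$ and let $o=(0,\dots,0)\in K^n$. We introduce a radius $r_j\in[\rho,D]$ for each distance and penalize the excess:
\begin{equation}
\Phi(r)=\min_{x\in K^n}\Big\{\eta\,\dd(x,o)^2+\sum_j\big(d_j(x)-r_j\big)_+^2\Big\}.\label{eq:phi}
\end{equation}
Let $x_r$ denote the unique minimizer. For multipliers $\lambda$ in the box $\Lambda=[0,1-\rho/D]^J$, define
\begin{align}
E_\lambda(x)&=\eta\,\dd(x,o)^2+\sum_j\lambda_j\,d_j(x)^2,\label{eq:E}\\
L_r(x,\lambda)&=E_\lambda(x)-\sum_j\frac{\lambda_j}{1-\lambda_j}\,r_j^2.\label{eq:L}
\end{align}
Let $x(\lambda)$ be the unique minimizer of $E_\lambda$, and let $g_r(\lambda)=L_r(x(\lambda),\lambda)$ be the dual function. We will show that $\Phi$ is convex and that $\Phi(r)=\max_\Lambda g_r$. Thus $r$ and $\lambda$ can be found by Euclidean convex optimization, provided that we can solve the proximal least squares problem (\ref{eq:E}). Its weights may differ by exponentially large factors.

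To solve it, let $Q$ consist of the elements $e\in P$ and their copies $\bar e$, with the relations
\begin{equation}
\begin{aligned}
e\prec f\ \text{ and }\ \bar f\prec\bar e&\quad\text{if } e\prec f\text{ in }P,\\
\bar e\prec f\ \text{ and }\ \bar f\prec e&\quad\text{if } e\smile f\text{ in }P.
\end{aligned}\label{eq:Q}
\end{equation}
Let $\hat K\subseteq[0,1]^Q$ be the complex of $Q$ with no inconsistent pairs, and $\hat d$ its metric. Map $K$ into $\hat K$ by $\iota(y)=(y,\mathbf 1-y)$. Define $\hat E$ on $\hat K^n$ by formula (\ref{eq:E}), with $d^2$ replaced by $\hat d^{\,2}/2$ and with every anchor, including $0$, replaced by its image.

A point $z\in\hat K^n$ has coordinates indexed by the poset $Q_n$, the disjoint union of $n$ copies of $Q$. For an ideal (a downward closed set) $I\subseteq Q_n$, put
\begin{equation}
\begin{aligned}
C_I=\{z\in[0,1]^{Q_n}:\ &z_q=0\text{ if }q\notin I,\\
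&z_q=1\text{ if }q\prec q'\text{ for some }q'\in I\},
\end{aligned}\label{eq:cell}
\end{equation}
and $V(I)=\min_{z\in C_I}\hat E(z)$. Algorithm 1 combines these pieces.

\begin{algorithm}
\caption{Primal-dual Algorithm with a Submodular Proximal Step}
\begin{algorithmic}
\STATE 1. Given $\varepsilon\in(0,1]$, set
\[
M=\frac{2G^2}{\varepsilon},\qquad \rho=\frac{\varepsilon}{8GJ},\qquad \eta=\frac{\varepsilon}{8MnD^2}.
\]
\STATE 2. Find $r\in[\rho,D]^J$ that minimizes $F(r)+M\Phi(r)$ to within $\varepsilon/8$. Obtain each value of $\Phi$ by maximizing $g_r$ over $\Lambda$.
\STATE 3. Find $\lambda\in\Lambda$ with $g_r(\lambda)\ge\Phi(r)-\eta\rho^2$.
\STATE 4. Return $\tilde x\in K^n$ with $\dd(\tilde x,x(\lambda))\le\rho$.
\STATE \emph{Proximal step}, used for each value of $g_r$ and in step 4: minimize $V$ over the ideals of $Q_n$, minimize $\hat E$ on the resulting cube, and round the solution into $K^n$ (Lemma 3).
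\end{algorithmic}
\end{algorithm}

\textbf{Theorem 1}. Under Assumption 1, Algorithm 1 returns a rational point of $K^n$ whose objective value in (\ref{eq:main}) exceeds the minimum by at most $\varepsilon$. It is deterministic, and its running time is polynomial in $m$, $n$, $J$, the bit length of the data and $\log(G/\varepsilon)$.

Appendix A contains the proof. The next theorem, proved in Appendix B, shows that the curvature hypothesis is needed for every individual complex.

\textbf{Theorem 2}. Fix $p\ge1$ and a finite connected cube complex $X$ that is not CAT(0). There is $\varepsilon_0>0$ such that it is NP-hard to solve (\ref{eq:p}) with additive error $\varepsilon_0\sum_jw_j$. This holds even when all anchors come from a fixed set of at most six rational points.

The optimum of (\ref{eq:p}) is at most $\operatorname{diam}(X)^p\sum_jw_j$, so approximation within some constant factor greater than one is NP-hard too. Theorem 1 applied to $F(r)=\sum_jw_jr_j^p$, together with Fact 1 and Theorem 2, gives the classification.

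\textbf{Corollary 1}. (Dichotomy) Assume $\mathrm P\ne\mathrm{NP}$. Fix a rational $p\ge1$ and a finite connected cube complex $X$. Problem (\ref{eq:p}) can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ if and only if $X$ is CAT(0).

\section{Application in Tree-valued Regression}
Each edge of a tree with a given leaf set splits the leaves into two parts. Two splits are compatible if they can occur in one tree. BHV space $\mathcal T$ consists of the nonnegative vectors of edge lengths, indexed by splits, whose support is pairwise compatible. With the Euclidean path metric it is CAT(0) \cite{bhv}. Both the number of splits and the number of topologies are at least exponential in the number of leaves.

\subsection{Regression Problem Formulation}
Suppose that trees $Y_u\in\mathcal T$ are observed at the vertices of a graph with edge weights $w_{uv}\ge0$. For a fixed rational $p\ge1$, the regularized estimator solves
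\begin{equation}
\min_{x\in\mathcal T^n}\ \sum_u d(x_u,Y_u)^2+\sum_{uv}w_{uv}\,d(x_u,x_v)^p.\label{eq:tv}
\end{equation}
For $p=1$ this is total variation regression on a path and convex clustering on a complete graph. Given bounds $c_{uv}>0$, Lipschitz regression solves
\begin{equation}
\min_{x\in\mathcal T^n}\ \sum_u d(x_u,Y_u)^2\quad\text{s.t. } d(x_u,x_v)\le c_{uv}.\label{eq:lip}
\end{equation}
In semi-supervised learning only some vertices are observed. One fixes $x_u=Y_u$ at those vertices and minimizes
\begin{equation}
\sum_{uv}w_{uv}\,d(x_u,x_v)^p\quad\text{or}\quad\max_{uv}\,w_{uv}\,d(x_u,x_v).\label{eq:ssl}
\end{equation}

\subsection{Optimization by the Primal-dual Algorithm}
We run Algorithm 1 with $P$ equal to the set of splits that occur in the data. The order is trivial, and $\smile$ is incompatibility.

\textbf{Corollary 2}. The following can be computed in time polynomial in the input size and $\log(1/\varepsilon)$, where the leaf set and the graph are part of the input:
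\begin{itemize}
\item trees within distance $\varepsilon$ of the unique solution of (\ref{eq:tv});
\item trees within distance $\varepsilon$ of the unique solution of (\ref{eq:lip});
\item trees that minimize either objective in (\ref{eq:ssl}) to within $\varepsilon$.
\end{itemize}

The proof is in Appendix C. In the first two cases every edge length is accurate to within $\varepsilon$, so the output contains every split of the estimator that is longer than $\varepsilon$.

\subsection{Comparison with Convex Relaxation}
One might hope to replace $K$ by its convex hull and $d$ by a norm with $\|y-y'\|\le d(y,y')$ on $K$. With two coupled unknowns, no such relaxation is exact.

Take four coordinates with the trivial order and $1\smile3$, $2\smile3$, $2\smile4$, and scale the cubes to side $100$. The map $y\mapsto(y_1-y_3,y_2-y_4)$ identifies $K$ with a square from which the upper left quarter has been removed. Let
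\begin{align*}
a&=(30,40,0,0), & b&=(0,0,3,4),\\
a'&=(42,40,0,0), & b'&=(0,0,3,0),
\end{align*}
and consider the constraints
\begin{gather*}
d(x,a)\le5,\qquad d(x,b)\le50,\\
d(x',a')\le3,\qquad d(x',b')\le58,\qquad d(x,x')\le12.7.
\end{gather*}
The geodesics from $a$ to $b$ and from $a'$ to $b'$ pass through $0$ and have lengths $55$ and $61$. The first four constraints therefore force $x=\frac9{10}a$ and $x'=\frac{55}{58}a'$. The first coordinates of these points differ by more than $12.8$, so the system is infeasible.

In the relaxation, take $x=a+b$ and $x'=a'+b'$. Each of the five difference vectors is a difference of two points in one cell, so its norm is at most its Euclidean length. These lengths are $5$, $50$, $3$, $58$ and $\sqrt{160}<12.7$. The relaxed system is thus feasible for every such norm.

\section{Conclusion}
Unless $\mathrm P=\mathrm{NP}$, graph-regularized learning in a finite connected cube complex is solvable in polynomial time exactly when the complex is CAT(0). In particular, the standard graph-based estimators can be computed to high precision for tree-valued data. The result is a complexity classification. Algorithm 1 nests four ellipsoid methods, so its exponent is large, and we have not implemented it. A practical algorithm, and an extension to polyhedral complexes that are not cubical, remain open.

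\section{Appendix}

\subsection{Proof of Theorem 1}
Lemmas 1--3 solve the least squares problem, and Lemma 4 gives the reduction to it.

\textbf{Lemma 1}. The relation (\ref{eq:Q}) is a strict partial order, and $\hat d(\iota y,\iota y')=\sqrt2\,d(y,y')$ for all $y,y'\in K$. The unique minimizer of $\hat E$ on $\hat K^n$ is $\iota(x(\lambda))$, where $\iota$ acts on each component, and $\min\hat E=\min E_\lambda$.

\emph{Proof}. No unbarred element precedes a barred one, so transitivity needs checking in only two mixed cases. If $\bar e\prec f\prec f'$, then $e\smile f'$, so $\bar e\prec f'$. If $\bar{e}'\prec\bar e\prec f$, then $e\prec e'$ and $e\smile f$, so $e'\smile f$ and $\bar e'\prec f$. Thus $Q$ is a poset, and $\hat K$ is CAT(0) by Fact 1.

Put $\bar{\bar e}=e$ and $(\sigma z)_q=1-z_{\bar q}$. The map $q\mapsto\bar q$ reverses the order, so $\sigma$ permutes the conditions that define $\hat K$. It is a Euclidean isometry, and hence an isometry of $\hat K$.

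A fixed point of $\sigma$ has the form $(y,\mathbf1-y)$. For such a point, the conditions for $e\prec f$ and $\bar f\prec\bar e$ both read ``$y_f=0$ or $y_e=1$''. The condition for $\bar e\prec f$ reads ``$y_f=0$ or $y_e=0$''. So the fixed set of $\sigma$ in $\hat K$ is exactly $\iota(K)$.

The geodesic between two fixed points is unique, so it is fixed pointwise and lies in $\iota(K)$. Since $\iota$ multiplies lengths by $\sqrt2$, the distance formula follows, and $\hat E\circ\iota=E_\lambda$. By (\ref{eq:growth}), $\hat E$ has a unique minimizer. Applying $\sigma$ to all components leaves $\hat E$ unchanged, because the anchors are fixed. The minimizer therefore lies in $\iota(K)^n$. \qed

\textbf{Lemma 2}. The sets $C_I$ are nonempty faces of the unit cube whose union is $\hat K^n$. For all ideals $I,I'$,
\begin{equation}
V(I\cup I')+V(I\cap I')\le V(I)+V(I').\label{eq:sub}
\end{equation}

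\emph{Proof}. The space $\hat K^n$ is defined by the implications $z_{q'}>0\Rightarrow z_q=1$ for $q\prec q'$. Since $I$ is an ideal, the two requirements in (\ref{eq:cell}) concern disjoint sets of coordinates, so $C_I$ is a nonempty face. Its points satisfy the implications. Conversely, the support of any $z\in\hat K^n$ is an ideal $I$ with $z\in C_I$.

The implications are preserved by $\vee$ and $\wedge$, so $\hat K$ is a lattice. Let $\gamma$ and $\gamma'$ be constant speed geodesics in $\hat K$, from $y$ to $z$ and from $y'$ to $z'$, parametrized on $[0,1]$. Then $\gamma\vee\gamma'$ and $\gamma\wedge\gamma'$ are Lipschitz curves in $\hat K$. For real Lipschitz functions $\alpha,\beta$, almost everywhere,
\[
\Big(\tfrac{d}{dt}(\alpha\vee\beta)\Big)^2+\Big(\tfrac{d}{dt}(\alpha\wedge\beta)\Big)^2=\dot\alpha^2+\dot\beta^2.
\]
This is clear where $\alpha\ne\beta$, and all four derivatives agree almost everywhere on $\{\alpha=\beta\}$. Summing over coordinates, integrating and using (\ref{eq:energy}) gives
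\begin{multline}
\hat d(y\vee y',z\vee z')^2+\hat d(y\wedge y',z\wedge z')^2\\
\le\hat d(y,z)^2+\hat d(y',z')^2.\label{eq:dsub}
\end{multline}
Taking $z=z'$ covers the terms with an anchor. The weights in $\hat E$ are nonnegative, so for all $z,z'\in\hat K^n$,
\begin{equation}
\hat E(z\vee z')+\hat E(z\wedge z')\le\hat E(z)+\hat E(z').\label{eq:Esub}
\end{equation}

Let $z\in C_I$ and $z'\in C_{I'}$ attain $V(I)$ and $V(I')$. Outside $I\cup I'$ both points vanish, and strictly below an element of $I\cup I'$ at least one equals $1$. Hence $z\vee z'\in C_{I\cup I'}$. Outside $I\cap I'$ at least one vanishes, and strictly below an element of $I\cap I'$ both equal $1$. Hence $z\wedge z'\in C_{I\cap I'}$. Now (\ref{eq:Esub}) implies (\ref{eq:sub}). \qed

\textbf{Lemma 3}. Given rational $\lambda\in[0,1]^J$ and $\eta,\delta\in(0,1]$, one can compute $\min E_\lambda$ to within $\delta$, and a rational $\tilde x\in K^n$ with $\dd(\tilde x,x(\lambda))\le\delta$. The time is polynomial in the input size and $\log(1/\delta)$.

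\emph{Proof}. Segments in $C_I$ are geodesics of $\hat K^n$, so $\hat E$ is convex on $C_I$ in the Euclidean sense. The diameter of $\hat K$ is at most $4m$. Hence $0\le\hat E\le B:=8m^2(n+J)$, and $\hat E$ is $8m(n+J)$-Lipschitz. By Facts 2 and 3, $V$ is evaluable, and we can find near-minimizers on each $C_I$.

Let $\Omega$ be the polytope of all $s\in[0,1]^{Q_n}$ with $s_q\ge s_{q'}$ whenever $q\prec q'$. For $s\in\Omega$ the level sets $I_t(s)=\{q:s_q>t\}$ are ideals, and there are at most $2mn+1$ of them. The Lov\'asz extension
\[
\bar V(s)=\int_0^1V(I_t(s))\,dt
\]
is therefore evaluable. It is $B$-Lipschitz in the $\ell_1$ norm, and $\min_\Omega\bar V=\min V=\min\hat E$.

It is also convex \cite{lovasz}; we recall the argument. Minimize $\mathbb E\,V(I)$ over random ideals with $\Pr(q\in I)=s_q$ for all $q$. The value of this linear program is convex in $s$. Among its solutions, choose one that maximizes the second moment of the size of $I$. Suppose two incomparable ideals have positive probability. Moving equal mass from them to their union and intersection preserves the marginals, preserves optimality by (\ref{eq:sub}), and increases the second moment. So the solution is supported on a chain. It is then the law of $I_t(s)$ for uniform $t$, and the value is $\bar V(s)$.

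Put $\theta=\delta/(4mn)$ and $\xi=\eta\theta^2/8$. Use Fact 3 to minimize $\bar V$ to within $\xi$. One level set $I$ of the result has $V(I)\le\min\hat E+\xi$. On the cube of each level set, minimize $\hat E$ to within $\xi$, evaluate the result to within $\xi$, and keep the best point $z$. Then $\hat E(z)\le\min\hat E+4\xi$, and its computed value is within $5\xi\le\delta$ of $\min E_\lambda$.

By Lemma 1 and (\ref{eq:growth}) with modulus $\eta/2$, every coordinate of $z$ is within $\sqrt{8\xi/\eta}=\theta$ of the corresponding coordinate of $\iota(x(\lambda))$. Form $\tilde x$ from the unbarred coordinates of $z$, replacing values at most $\theta$ by $0$ and values at least $1-\theta$ by $1$. Then $\tilde x$ agrees with $x(\lambda)$ wherever the latter is $0$ or $1$. By (\ref{eq:K}), the whole segment between the two points lies in $K^n$. Hence $\dd(\tilde x,x(\lambda))\le2\theta\sqrt{mn}\le\delta$. \qed

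\textbf{Lemma 4}. The function $\Phi$ is convex on $[\rho,D]^J$, each $g_r$ is concave on $\Lambda$, and $\Phi(r)=\max_\Lambda g_r$. Moreover, for every $\lambda\in\Lambda$,
\begin{equation}
\eta\,\dd(x_r,x(\lambda))^2\le\Phi(r)-g_r(\lambda).\label{eq:recover}
\end{equation}

\emph{Proof}. Move $r$ along a segment to $r'$ while moving $x$ along the geodesic from $x_r$ to $x_{r'}$. Each $d_j(x)-r_j$ is convex along this motion, and $(\cdot)_+^2$ is convex and nondecreasing. The expression in (\ref{eq:phi}) is therefore convex along the motion, which proves that $\Phi$ is convex. The function $g_r$ is a minimum of the concave functions $L_r(x,\cdot)$.

For scalars $t\in[0,D]$ and $b\in[\rho,D]$,
\[
\max_{0\le\mu\le1-\rho/D}\Big\{\mu t^2-\frac{\mu}{1-\mu}\,b^2\Big\}=(t-b)_+^2.
\]
Indeed, the derivative in $\mu$ is $t^2-b^2/(1-\mu)^2$. The maximum is at $\mu=0$ if $t\le b$, and at $\mu=1-b/t\le1-\rho/D$ otherwise. Thus $\max_\Lambda L_r(x,\cdot)$ is the expression minimized in (\ref{eq:phi}).

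Let $\lambda^*$ maximize $g_r$, and put $x^*=x(\lambda^*)$. The space $K^n$ is compact and $x^*$ is the unique minimizer of $L_r(\cdot,\lambda^*)$. By Danskin's theorem, $g_r$ is differentiable at $\lambda^*$ with gradient $\nabla_\lambda L_r(x^*,\lambda^*)$. So $\lambda^*$ satisfies the first-order condition for maximizing the concave function $L_r(x^*,\cdot)$ over $\Lambda$. For every $x$ it follows that
\[
\max_\Lambda L_r(x^*,\cdot)=g_r(\lambda^*)\le L_r(x,\lambda^*)\le\max_\Lambda L_r(x,\cdot).
\]
Hence $x^*=x_r$ and $\Phi(r)=g_r(\lambda^*)$. Finally, for any $\lambda\in\Lambda$,
\begin{align*}
E_\lambda(x_r)-E_\lambda(x(\lambda))&=L_r(x_r,\lambda)-g_r(\lambda)\\
&\le\Phi(r)-g_r(\lambda),
\end{align*}
and (\ref{eq:growth}) gives (\ref{eq:recover}). \qed

\emph{Running time}. By Lemma 3, $g_r$ is evaluable. Its partial derivatives on $\Lambda$ are bounded in absolute value by $D^2+D^4/\rho^2$. Fact 3 and Lemma 4 then implement step 3 and show that $\Phi$ is evaluable. The function $\Phi$ is $2D$-Lipschitz in each coordinate, so Fact 3 also implements step 2. Step 4 is Lemma 3. The numbers $M,\rho,\eta$ have polynomial bit length. The calls to Fact 3 are nested to depth four, in the variables $r$, $\lambda$, $s$ and $z$, so the total time is polynomial.

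\emph{Accuracy}. Write $f(x)$ for the objective of (\ref{eq:main}), $x^\circ$ for a minimizer, and $H=F+M\Phi$. Evaluating $H$ at the radii $\max(d_j(x^\circ),\rho)$ gives
\begin{equation}
\min H\le f(x^\circ)+GJ\rho+M\eta nD^2=f(x^\circ)+\varepsilon/4.\label{eq:upper}
\end{equation}
Let $r$ be the output of step 2, and let $\tau^2=\sum_j(d_j(x_r)-r_j)_+^2$ with $\tau\ge0$. Since $F$ is nondecreasing and $G$-Lipschitz,
\begin{align*}
f(x_r)\le F(r)+G\tau&\le F(r)+M\tau^2+\frac{G^2}{4M}\\
&\le H(r)+\varepsilon/8.
\end{align*}
By step 2 and (\ref{eq:upper}), $f(x_r)\le f(x^\circ)+\varepsilon/2$. Steps 3 and 4 and inequality (\ref{eq:recover}) give $\dd(\tilde x,x_r)\le2\rho$. Each $d_j$ is $2$-Lipschitz, so $f(\tilde x)\le f(x_r)+4GJ\rho\le f(x^\circ)+\varepsilon$. \qed

\subsection{Proof of Theorem 2}
We first show that any failure of the CAT(0) condition lets us confine a label to three equidistant points.

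\textbf{Lemma 5}. There are $a_1,a_2,a_3\in X$ such that $U(y)=\sum_{i=1}^3d(y,a_i)^p$ has exactly three minimizers $b_1,b_2,b_3$, and their pairwise distances all equal some $\ell>0$.

\emph{Proof}. By Gromov's criterion there are two cases.

\emph{Case 1: $X$ is not simply connected}. In a finite complex, loops that are uniformly close are homotopic. By the Arzel\`a--Ascoli theorem there is thus a shortest noncontractible loop, of length $3\ell>0$. Let $a_1,a_2,a_3$ divide it into arcs of length $\ell$.

Join a point $y$ to each $a_i$ by a shortest path. This expresses the loop, up to free homotopy, as a product of three loops based at $y$, one through each arc. At least one of them is noncontractible. Hence, for some ordering $i,j,k$ of $1,2,3$,
\[
d(y,a_i)+\ell+d(y,a_j)\ge3\ell .
\]
By convexity of $t^p$, we get $U(y)\ge2\ell^p+d(y,a_k)^p$. On the other hand, the pairwise distances of the $a_i$ are at most $\ell$, so $U(a_i)\le2\ell^p$. The minimizers are therefore exactly the $a_i$, and their distances equal $\ell$.

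\emph{Case 2: some vertex link is not flag}. At that vertex there is a set $S$ of at least three edges that spans no cube, while every proper subset does. Name three of these edges $1,2,3$. Let $c$ be the center of the cube spanned by the set $S_0$ of remaining edges, which is the vertex itself if $S_0$ is empty.

A small ball about $c$ is isometric to a ball about $0$ in the tangent cone \cite[Ch.~I.7]{bh}. This cone is $\R^{S_0}\times O$ with its path metric. Here $O$ consists of the nonnegative vectors, indexed by the edges outside $S_0$ at the vertex, whose support spans a cube together with $S_0$.

Take $a_i=t\mathbf e_i$ for $i=1,2,3$, with $t$ small. Then $U(c)=3t^p$, and $U>3t^p$ at distance more than $2t$ from $c$. This holds both in $X$ and in the cone. We may therefore find the minimizers in the cone, and rescale to $t=1$.

No point of the cone has coordinates $1,2,3$ all positive. So the projection $\Pi$ onto these coordinates maps the cone onto its subset $Z=\{y\in\R^3_+:y_1y_2y_3=0\}$. Let $d_Z$ be the path metric of $Z$. Splitting the energy of a curve between these coordinates and the others gives, for $a\in Z$,
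\[
d(y,a)^2\ge d_Z(\Pi y,a)^2+|y-\Pi y|^2.
\]
Hence $d=d_Z$ on $Z$, and all minimizers of $U$ lie in $Z$.

The space $Z$ is a flat cone of total angle $3\pi/2$. By symmetry it suffices to consider $y=(y_1,y_2,0)$ with $y_1\ge y_2\ge0$. The smaller angle from $y$ to $\mathbf e_3$ passes through $\mathbf e_1$. Unfolding along that ray shows that $U(y)$ equals
\[
|y-(1,0)|^p+|y-(0,1)|^p+|y-(0,-1)|^p,
\]
with $y$ viewed as a point of the plane. This function is strictly convex on $\R^2$, also for $p=1$, because the three points are not collinear. It is even in $y_2$, and its derivative in $y_1$ at the origin is $-p$. Its unique minimizer is thus $(s,0)$ for some $s>0$, which lies in the sector considered. The minimizers of $U$ are $s\mathbf e_1,s\mathbf e_2,s\mathbf e_3$, at pairwise distance $s\sqrt2$. \qed

We reduce from three-terminal cut. An instance is a graph with edge weights $w_{uv}$ of total $W$ and three terminals. One labels the vertices by $1,2,3$, with label $i$ at terminal $i$, and minimizes the weight of the edges whose ends get different labels. Call the minimum $\mathrm{OPT}$.

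From a graph with $k$ edges and maximum cut $\kappa$, Dahlhaus et al.\ \cite{dahlhaus} construct an instance with $W=O(k)$ and $\mathrm{OPT}=28k-\kappa$. We have $\kappa\ge k/2$, and $\kappa$ is NP-hard to approximate within some constant factor \cite{hastad}. So, for a constant $c_0>0$, it is NP-hard to estimate $\mathrm{OPT}$ to within $c_0W$.

Let $\theta=c_0\ell^p/8$ and $U^*=\min U$. Choose $0<t<\ell/2$ with $(\ell-2t)^p\ge\ell^p-\theta$. By compactness there is an integer $N\ge1$ such that $N(U-U^*)\ge\ell^p$ outside the open balls of radius $t$ about the $b_i$. Let $\pi(y)$ be the index of a point $b_i$ nearest to $y$. For all $y,y'\in X$,
\begin{multline}
d(y,y')^p+N\big(U(y)-U^*\big)+N\big(U(y')-U^*\big)\\
\ge\ell^p\,\mathbf1[\pi(y)\ne\pi(y')]-\theta.\label{eq:gadget}
\end{multline}
Indeed, if either point is outside the three balls, the left side is at least $\ell^p$. If the points are in different balls, their distance is at least $\ell-2t$. If they are in the same ball, the right side is negative.

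Fix terminal $i$ at $b_i$, and give every other vertex $u$ an unknown $x_u$. Let $\deg(u)$ be its weighted degree. Consider
\[
A(x)=\sum_{uv}w_{uv}\,d(x_u,x_v)^p+N\sum_u\deg(u)\,U(x_u),
\]
where the second sum is over the nonterminals. This is an instance of (\ref{eq:p}) of total weight at most $(1+6N)W$. Put $A_0=NU^*\sum_u\deg(u)$. Summing (\ref{eq:gadget}) over the edges gives the lower bound in
\[
\ell^p\,\mathrm{OPT}-\theta W\le\min A-A_0\le\ell^p\,\mathrm{OPT}.
\]
For the upper bound, place the unknowns at the points $b_i$ according to an optimal cut.

Replace the $a_i$ and $b_i$ by fixed rational points, close enough that $A$ changes by at most $\theta W$ everywhere. Set $\varepsilon_0=\theta/(1+6N)$. A solution with the accuracy stated in the theorem then has value within $2\theta W$ of the original $\min A$.

Since $X$ is fixed, a finite table of approximate distances gives this value to within $\theta W$. A fixed rational approximation of $U^*$ gives $A_0$ to within $\theta W$. We thus obtain $\ell^p\,\mathrm{OPT}$ to within $5\theta W=\frac58c_0\ell^pW$. Dividing by a sufficiently good fixed approximation of $\ell^p$ estimates $\mathrm{OPT}$ to within $c_0W$. \qed

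\subsection{Proof of Corollary 2}
Rescale so that all observed edge lengths are at most $1$, adjusting the weights, the bounds and $\varepsilon$ accordingly. The set $P$ has size at most the total number of edges in the data. Consider the map that deletes all splits outside $P$ and truncates the remaining lengths at $1$. It retracts $\mathcal T$ onto $K$, fixes the data, and does not increase the length of any curve. Hence the metric of $K$ agrees with that of $\mathcal T$, and each problem has an optimal solution with all trees in $K$.

The objectives (\ref{eq:tv}) and (\ref{eq:ssl}) satisfy Assumption 1 with $G$ of polynomial bit length. Theorem 1 therefore proves the claim for (\ref{eq:ssl}). The data term in (\ref{eq:tv}) and (\ref{eq:lip}) is $\dd(x,Y)^2$, which makes their solutions unique. By (\ref{eq:growth}), a solution of (\ref{eq:tv}) with error $\varepsilon^2$ is within distance $\varepsilon$ of the minimizer.

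For (\ref{eq:lip}), let $c=\min c_{uv}$ and define
\begin{align*}
\nu(x)&=\max_{uv}\big(d(x_u,x_v)-c_{uv}\big)_+,\\
f(x)&=\dd(x,Y)^2+\big(1+2nD^2/c\big)\,\nu(x).
\end{align*}
Suppose $\nu(x)>0$, and multiply all edge lengths in $x$ by $c/(c+\nu(x))$. This multiplies the distances between the unknowns by the same factor and makes $x$ feasible. Each tree moves by at most $D\nu(x)/c$, so the data term grows by at most $2nD^2\nu(x)/c$, and $f$ strictly decreases. The minimizer of $f$ on $K^n$ is therefore the solution of (\ref{eq:lip}). The function $f$ has the form required by Assumption 1, so Theorem 1 with accuracy $\varepsilon^2$ and inequality (\ref{eq:growth}) complete the proof. \qed

\end{document}
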